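\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\wtil}{\tilde w}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Variance Reduction Does Not Stabilize Stochastic BFGS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduced quasi-Newton methods such as {\sc Vite} converge geometrically if the eigenvalues of their inverse Hessian estimate stay in a fixed positive interval. The plain BFGS update does not enforce this. Since the update is self-correcting, one may hope that a small step size makes the assumption unnecessary. We show in two ways that it does not. First, for every step size and epoch length allowed by the convergence theorem of {\sc Vite}, we construct a sum of smooth strongly convex functions in the plane on which the expected loss grows exponentially, even with exact curvature pairs. The condition number does not depend on the step size. Second, on Gaussian least squares with one curvature sample per step, the logarithm of the excess loss is a submartingale, even with exact gradients. There the iterates of {\sc Vite} are almost surely unbounded for every step size, epoch length and gradient batch size.
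\end{abstract}

\section{Introduction}

We study the minimization of an average of loss functions by methods that sample both the gradient and the curvature. Online BFGS \cite{schraudolph} and its successors RES \cite{res} and SQN \cite{sqn} use decreasing step sizes to control gradient noise. Lucchi, McWilliams and Hofmann \cite{vite} instead combined stochastic BFGS with the SVRG estimator \cite{svrg}. They proved that the resulting method, {\sc Vite}, converges geometrically with a constant step size, provided that the inverse Hessian estimates satisfy $\gamma I\preceq J_t\preceq\rho I$. They also report that the plain BFGS update, which guarantees no such bounds, performs about as well as a regularized one, and that very few curvature samples suffice.

Spectral bounds are the standard tool in this area. They have been assumed or imposed \cite{sunehag,meng}, derived from a limited memory \cite{moritz,gower,zhao}, or obtained from an accurate Hessian estimate \cite{derezinski}. In contrast, deterministic BFGS with a line search converges without them. Byrd and Nocedal \cite{byrd} showed that well-conditioned curvature pairs force a fixed fraction of the steps to be well scaled, and Curtis \cite{curtis} built a stochastic method on this self-correction. This suggests that the theorem of \cite{vite} might hold for the plain update once the step size is small enough.

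Known negative results do not decide the question. The counterexamples to BFGS in \cite{dai,mascarenhas,diao} use nonconvex objectives and line searches. Unit steps are known not to guarantee global convergence (see \cite{yu}), and divergence with noisy gradients has been observed numerically \cite{carlon}.

In this paper we show that the spectral assumption cannot be removed. Theorem~\ref{thm:moment} treats the most favorable case, with strongly convex components and exact curvature pairs, and shows divergence in expectation. It relies on a rare sequence of samples. Theorems~\ref{thm:rate} and~\ref{thm:as} concern typical runs on a standard problem. They bound the rate attainable with a given curvature batch, and show almost sure divergence on Gaussian least squares when that batch is a single point. We know of no earlier divergence result for a variance reduced BFGS method that holds at arbitrarily small step sizes.

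Sections~\ref{sec:setting} and~\ref{sec:vite} recall the update and the algorithm. Section~\ref{sec:analysis} contains the lower bounds, and Section~\ref{sec:ls} applies them to regression.

\section{Stochastic second order optimization}\label{sec:setting}

\subsection{Problem setting}
We minimize $f(w)=\E[f_i(w)]$ over $w\in\R^d$. The index $i$ is uniform on a dataset of size $n$ or, in Section~\ref{sec:typical}, drawn from a population. We write $f_\A$ for the average over a batch $\A$, $w^*$ for the minimizer, and $\Delta f(w)=f(w)-f(w^*)$.

\subsection{Stochastic BFGS}
Given the step $s_t=w_{t+1}-w_t$ and a batch $\A_t$, let $y_t=\nabla f_{\A_t}(w_{t+1})-\nabla f_{\A_t}(w_t)$. The BFGS update is
\begin{equation}\label{eq:bfgs}
J_{t+1}=\Big(I-\frac{s_ty_t^\top}{y_t^\top s_t}\Big)J_t\Big(I-\frac{y_ts_t^\top}{y_t^\top s_t}\Big)+\frac{s_ts_t^\top}{y_t^\top s_t}.
\end{equation}
It is skipped if $y_t^\top s_t=0$. It preserves positive definiteness, commutes with linear changes of variables, and is unchanged when $s_t$ and $y_t$ are multiplied by the same scalar. Put $B_t=J_t^{-1}$ and $\chi_t=\|B_ts_t\|/\|s_t\|$. The usual trace and determinant formulas \cite{byrd}, with the Cauchy--Schwarz inequality, give
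\begin{equation}\label{eq:trace}
\tr B_{t+1}\le\tr B_t-\chi_t+\frac{\|y_t\|^2}{y_t^\top s_t},\qquad
\det B_{t+1}\ge\frac{y_t^\top s_t}{\chi_t\|s_t\|^2}\det B_t .
\end{equation}

\section{The {\sc Vite} algorithm without regularization}\label{sec:vite}

Each epoch takes the current iterate as its pivot $\wtil$ and computes $\nabla f(\wtil)$. Each inner step draws independent batches $\A_t$ and $\B_t$, sets
\begin{equation}\label{eq:vite}
v_t=\nabla f_{\B_t}(w_t)-\nabla f_{\B_t}(\wtil)+\nabla f(\wtil),\qquad w_{t+1}=w_t-\eta J_tv_t,
\end{equation}
and then applies \eqref{eq:bfgs}. From now on {\sc Vite} means this algorithm. The matrix is initialized once, and $\wtil_S$ denotes the iterate after $S$ epochs. In \cite{vite} the epoch lengths are drawn independently from $\{1,\dots,m\}$ with increasing weights. We allow any law on this set that gives $m$ probability at least $1/m$, so fixed lengths are included.

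\section{Analysis}\label{sec:analysis}

The guarantee of \cite{vite} rests on three assumptions.

\paragraph{A1} Every $f_i$ has an $L$-Lipschitz gradient. In all our examples $f_i$ is also convex.
\paragraph{A2} The objective $f$ is $\mu$-strongly convex.
\paragraph{A3} For some $\gamma,\rho>0$ and all $t$, we have $\gamma I\preceq J_t\preceq\rho I$.

\medskip
Let $\mu'=\gamma\mu$, $L'=\rho L$ and $\beta=\sum_{t=0}^{m-1}(1-\eta\mu')^t$. Theorem 1 of \cite{vite} gives $\E\Delta f(\wtil_S)\le\alpha^S\Delta f(\wtil_0)$ whenever
\begin{equation}\label{eq:admissible}
\eta<\frac{\mu'}{2L'^2}\quad\text{and}\quad
\alpha=\frac{(1-\eta\mu')^m}{\beta\eta(\mu'-2L'^2\eta)}+\frac{2L'^2\eta}{\mu'-2L'^2\eta}<1 .
\end{equation}
We keep {\bf A1} and {\bf A2} and drop {\bf A3}. Lemmas~\ref{lem:plane}, \ref{lem:interp} and~\ref{lem:tails} are proved in the Appendix.

\subsection{Divergence with exact curvature pairs}

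As in \cite{dai,mascarenhas}, we prescribe a run first and find the functions afterwards. Two lemmas are needed. For $s\in\R^2\setminus\{0\}$, let $s^\perp$ be a unit vector orthogonal to $s$.

\begin{lemma}\label{lem:plane}
Let $J,J'$ be positive definite $2\times2$ matrices with $(s^\perp)^\top J's^\perp=(s^\perp)^\top Js^\perp$. Then the BFGS update of $J$ with the pair $(s,J'^{-1}s)$ equals $J'$.
\end{lemma}

The second lemma is a consequence of the interpolation theorem of Taylor, Hendrickx and Glineur \cite{taylor}.

\begin{lemma}\label{lem:interp}
Let $0<\mu\le L/2$. Suppose that every ordered pair from a countable family of triples $(w,G,F)$ satisfies
\begin{equation}\label{eq:interp}
F'-F-G^\top(w'-w)\ge\mu\|w'-w\|^2+\tfrac1L\|G'-G\|^2 .
\end{equation}
Then some $\mu$-strongly convex $\varphi$ with $L$-Lipschitz gradient has $\varphi(w)=F$ and $\nabla\varphi(w)=G$ for all the triples.
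\end{lemma}

\begin{theorem}\label{thm:moment}
For every integer $b\ge1$ and every $p>0$ there are constants $0<\mu\le1/12$ and $L\ge1$ with the following property. Let $0<\eta\le\mu$ and $m\ge6/\eta$, and let $n\ge8b$ be a multiple of $4$. Then there are $\mu$-strongly convex functions $f_1,\dots,f_n$ on $\R^2$ with $L$-Lipschitz gradients, and a point $\wtil_0\ne w^*$, such that {\sc Vite} with $J_0=I$ satisfies
\[
\E\big[\Delta f(\wtil_S)^p\big]\ge2^{mS}\,\Delta f(\wtil_0)^p\qquad\text{for all }S\ge1 .
\]
This holds for $|\B|\le b$, with either $|\A|\le b$ or $\A=\{1,\dots,n\}$, and for sampling with or without replacement.
\end{theorem}

\begin{remark}
The theorem covers every pair $(\eta,m)$ that satisfies \eqref{eq:admissible} for these $\mu,L$ and some $\gamma\le1\le\rho$. Indeed, the first condition gives $\eta\le\mu$. The second forces $(1-\eta\mu')^m<1/2$, so $m>1/(2\eta\mu)\ge6/\eta$. Any other positive multiple of $I$ can serve as $J_0$ after rescaling the $f_i$.
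\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Let $c\le256^{-4b/p}$ be positive and smaller than a suitable absolute constant, and put
\[
\mu=c^2/16,\qquad L=256/c^4 .
\]
All constants in $O(\cdot)$ are absolute. An epoch of our run first moves straight toward the minimizer, which lets the gradient noise build up. It then zigzags, and an eigenvalue of $J_t$ grows by a factor of about $c^{-2}$ per step in a direction that the current step does not use. The last step uses this direction and jumps far away.

\emph{Step 1: one epoch.}
Take unit vectors $a_0,a_1$ with $a_0^\top a_1=c$, and put $a_k=a_{k\bmod2}$. Their unit bisector $e$ has $e^\top a_k=\sqrt{(1+c)/2}\ge0.7$. Let $T$ be the least integer with $\nu:=(1-\eta)^T\le1/4$, and let $N=m-1-T$. Then
\[
\nu\ge1/5,\qquad T\le2/\eta,\qquad N\ge m/2\ge3/\eta .
\]
Define
\[
\omega=\sqrt{1-\eta c},\quad r_k=\eta c^2\omega^k,\quad
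h_k=c+\frac{2(1-c)}{1+c}\,c^{-2k},\quad\sigma=\sqrt{\frac{h_N-1}{1-c}} .
\]
Note that $\sum_kr_k\le2c$, $h_k\ge\frac32c^{-2k}$, $\sigma\ge c^{-N}$ and $\sigma/h_N\le2c^N$. Start at $w_0=-e$ and prescribe the steps
\[
s_t=\eta(1-\eta)^te\ \ (t<T),\qquad s_{T+k}=r_ka_k\ \ (0\le k<N),\qquad s_{m-1}=r_N(a_N+\sigma a_N^\perp).
\]
Prescribe $J_t=I$ for $t<T$ and for $t=m$, and
\[
J_{T+k}=c\,a_ka_k^\top+h_k\,a_k^\perp(a_k^\perp)^\top\qquad(0\le k\le N).
\]
The hypothesis of Lemma~\ref{lem:plane} for $J_t,J_{t+1},s_t$ is trivial when $t<T-1$. For $t=T-1$, for $t=T+k$ with $k<N$, and for $t=m-1$, it reads respectively
\[
c+(h_0-c)\frac{1+c}2=1,\qquad c+(h_{k+1}-c)c^2=h_k,\qquad\frac{h_N+c\sigma^2}{1+\sigma^2}=1 .
\]
All three identities hold. Hence the $J_t$ obey \eqref{eq:bfgs} with $y_t:=J_{t+1}^{-1}s_t$.

\emph{Step 2: the gradients.}
The gradient of $f$ at $w_t$ will be $g_t$, where $g_0=-e$ and $g_{t+1}=g_t+y_t$. To produce $s_t$, the estimator in \eqref{eq:vite} must equal $-J_t^{-1}s_t/\eta$. This vector is
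\begin{equation}\label{eq:required}
g_t\ \ (t<T),\qquad-c\omega^ka_k\ \ (t=T+k,\ k<N),\qquad-c\omega^Na_N+\xi\ \ (t=m-1),
\end{equation}
where $\|\xi\|=r_N\sigma/(\eta h_N)\le Nc^Nr_N\le c^3r_N$. For $i\in\{0,1\}$ and $0\le k\le N$ let
\[
v^i_{T+k}=\begin{cases}-c\omega^ka_i&\text{if }k\equiv i\pmod2,\\-c\omega^{k-1}(1-\eta c^2)a_i&\text{otherwise,}\end{cases}
\]
except that we add $\xi$ when $k=N$ and $i\equiv N$. For $t<T$ let
\[
v_t^i=-e+\frac{1-(1-\eta)^t}{1-\nu}\,(e+v^i_T).
\]
The gradients of three component functions at $w_t$, for $0\le t<m$, will be
\[
G_t^0=v_t^0-\nu e,\qquad G_t^1=v_t^1-\nu e,\qquad G_t^2=3g_t-G_t^0-G_t^1 .
\]
We have $\|y_{T-1}\|\le\eta/c\le c$, and $y_{T+k}=r_k(a_{k+1}+O(c^2))$ for $k<N$. Therefore $w_{m-1}$, $g_{m-1}$ and each $G^i_{m-1}$ equal $-\nu e+O(c)$.

\emph{Step 3: convexity within the epoch.}
Consider the polygonal path $w_0,\dots,w_{m-1},0$, and give its last vertex the gradient $0$. Every edge is a nonnegative combination of $a_0$ and $a_1$. The gradient increments, divided by the length of the edge, are as follows.
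\begin{center}
\begin{tabular}{lll}
\toprule
Edge&$G^0$ and $G^1$&$G^2$\\
\midrule
$s_t$, $t<T$&$\frac{e}{1-\nu}+O(c)$&$3J_{t+1}^{-1}e-\frac{2e}{1-\nu}+O(c)$\\[3pt]
$s_{T+k}$, $k<N$&$ca_k$ for one, $\frac{1-c}\omega a_{k+1}$ for the other&$\big(3-\frac{1-c}\omega\big)a_{k+1}-ca_k+O(c^2)$\\[3pt]
$-w_{m-1}$&$e+O(c)$&$e+O(c)$\\
\bottomrule
\end{tabular}
\end{center}
For $k=N-1$, the vector $\xi$ adds $O(c^3)$ to the middle row.

Every entry has norm at most $4/c$, and inner product at least $c^2/2$ with both $a_0$ and $a_1$. For the middle row this follows from $(1-c)/\omega=1+O(c)$. For the first row it follows from $2/(1-\nu)\le8/3$ and $a_j^\top J_{t+1}^{-1}e\ge a_j^\top e$. The last inequality is trivial for $t<T-1$, and for $t=T-1$ we have
\[
a_0^\top J_T^{-1}e=\frac{a_0^\top e}c,\qquad a_1^\top J_T^{-1}e=\Big(1+\frac{1-c}{h_0}\Big)a_1^\top e .
\]

Fix $i$, and let $\delta_k$ be the edges and $D_k$ the increments of $G^i$. We have shown that $D_l^\top\delta_k\ge\frac{c^2}2\|\delta_l\|\|\delta_k\|$ for all $l,k$. Define values $F_t^i$ by integrating $G^i$ along the path with the trapezoid rule, with value $0$ at the origin. For two vertices, the left side of \eqref{eq:interp} is
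\[
\tfrac12\sum_kD_k^\top\delta_k+\sum_{l<k}D_l^\top\delta_k\qquad\text{or}\qquad\tfrac12\sum_kD_k^\top\delta_k+\sum_{l>k}D_l^\top\delta_k,
\]
according to their order, where the sums run over the edges between them. If these edges have total length $P$, both expressions are at least $c^2P^2/4$. The right side is at most $\mu P^2+16P^2/(c^2L)=c^2P^2/8$. So \eqref{eq:interp} holds with slack $c^2P^2/8$. When one of the two vertices is the origin, $P\ge\nu-2c\ge1/10$, and the slack is at least $c^2/800$.

\emph{Step 4: repeating the epoch.}
Since $g_m=g_{m-1}+s_{m-1}$, $\eta\ge2^{-N}$ and $\omega\ge1/2$, we have
\[
\Lambda:=\|g_m\|\ge\sigma r_N-1\ge c^2(4c)^{-N}-1\ge c^{-N/2}\ge c^{-m/4}.
\]
Let $\Phi$ be $\Lambda$ times a rotation, chosen so that $\Phi g_0=g_m$. Put $z_0=0$ and $z_{j+1}=z_j+\Phi^j(w_m-g_m)$. Copy $j\ge0$ of the epoch consists of the triples
\[
\big(z_j+\Phi^jw_t,\ \Phi^jG_t^i,\ \Lambda^{2j}F_t^i\big),\qquad0\le t<m .
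\]
As $w_0=g_0$, copy $j+1$ starts at $z_j+\Phi^jw_m$, where the jump of copy $j$ lands.

Condition \eqref{eq:interp} is invariant under these similarities, so it holds within each copy. The triples of copy $0$ and the vector $w_m-g_m=w_{m-1}-g_{m-1}$ are $O(1)$. Hence, in the coordinates of copy $j$, each triple of an earlier copy is within $O(1/\Lambda)$ of $(0,0,0)$. Using it in place of $(0,0,0)$ changes both sides of \eqref{eq:interp} by $O(1/\Lambda)=O(c^3)$, which is less than the slack.

Lemma~\ref{lem:interp} now gives functions $\varphi_0,\varphi_1,\varphi_2$ that interpolate all copies. Let $\varphi_3$ be their average. Let the dataset contain each of the four functions $n/4$ times, so that $f=\varphi_3$, and take $\wtil_0=w_0$.

\emph{Step 5: the run.}
Call an epoch \emph{bad} if it has length $m$ and its batches are as follows. Each $\A_t$ is the full dataset or contains only copies of $\varphi_3$. Each $\B_t$ contains only copies of $\varphi_3$ for $t<T$, and only copies of $\varphi_{k\bmod2}$ for $t=T+k$. Every single draw has the required type with conditional probability at least $1/8$. So epochs are bad independently, each with probability at least $64^{-bm}/m\ge128^{-bm}$.

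Suppose that the first epoch is bad. Since $G_t^i-G_0^i+g_0=v_t^i$ for $i\in\{0,1\}$, induction on $t$ shows that the estimators are those of \eqref{eq:required} and the curvature pairs are $(s_t,y_t)$. The epoch therefore ends at the start of copy $1$, with $J=I$. By repetition, $S$ bad epochs give $\|\nabla f(\wtil_S)\|=\Lambda^S$, and so
\[
\frac{\Delta f(\wtil_S)}{\Delta f(\wtil_0)}\ge\frac\mu L\Lambda^{2S}\ge c^{-mS/4}.
\]
The $p$-th moment of this ratio is at least $(128^{-b}c^{-p/4})^{mS}\ge2^{mS}$.
\end{proof}

Exponential growth in the number of steps is the worst that can happen for such components. Indeed, $\tr B-\log\det B$ is smallest at $B=I$, so \eqref{eq:trace} gives $\sum_{k<t}(\chi_k-\log\chi_k)\le(L-\log\mu)t$, as in \cite{byrd}. Step $k$ multiplies the largest distance to $w^*$ seen so far by at most $1+3\eta L/\chi_k\le\exp(3\eta L+\chi_k-\log\chi_k)$.

\subsection{Almost sure divergence}\label{sec:typical}

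We now turn to a model in which one instance defeats all parameter choices.

\paragraph{A4} The dimension is $d\ge2$, and batches consist of independent draws from a population of convex quadratics. Their Hessians are nonzero and have a finite second moment and mean $H\succ0$. The law of $H^{-1/2}\nabla^2f_iH^{-1/2}$ is invariant under orthogonal conjugation.

\medskip
Least squares with centered Gaussian features of any nonsingular covariance satisfies {\bf A4}. We let the algorithm use the exact gradient at the pivot. After a change of variables, $\Delta f(w)=\frac12\|w\|^2$ and $y_t=M_ts_t$. Here $M_t=\nabla^2f_{\A_t}$ has an orthogonally invariant law, so $y_t^\top s_t>0$ almost surely when $s_t\neq0$.

Given a positive semidefinite $M$ and a plane, let $\lambda_+\ge\lambda_-$ be the eigenvalues of the quadratic form $M$ restricted to the plane, and set
\[
q=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}} .
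\]
For $M=M_t$ the law of $q$ does not depend on the plane, and we define
\[
\Gamma=4\,\E\log(1/q).
\]
If $M_t$ has rank one, then $q=1$ and $\Gamma=0$.

Our idea is to rotate the newest curvature sample in the plane of the last step and the current iterate. Fix vectors $s,w\ne0$ and $u$, and positive semidefinite matrices $J$ and $M$. Choose orthonormal coordinates with $e_1=s/\|s\|$ and $w\in\operatorname{span}(e_1,e_2)$. Suppose that $\lambda_+>\lambda_-$ on this plane. Let $M_\theta$ run through the conjugates of $M$ by rotations of the plane, with the angle normalized so that the leading block is $\operatorname{diag}(\lambda_+,\lambda_-)$ at $\theta=0$. Let $J_\theta$ be the BFGS update of $J$ with the pair $(s,M_\theta s)$, and put
\[
w_\theta=w-J_\theta u,\qquad\ell=e_1+\mathrm ie_2,\qquad\zeta=\exp(\mathrm i\theta).
\]
For real $x$, the number $|\ell^\top x|$ is the length of the projection of $x$ on the plane.

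\begin{lemma}\label{lem:rot}
There are $b_1,\dots,b_8\in\mathbb C$ such that, for almost all $\theta$,
\begin{equation}\label{eq:product}
\|w_\theta\|\ge|\ell^\top w_\theta|=q^2\|w\|\,\frac{\prod_{j=1}^8|1-b_j\zeta|}{|1+q\zeta^2|^4}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof numerical subscripts on $y$ and $u$ denote coordinates. Let $y=M_\theta e_1$, $\tau=(\lambda_++\lambda_-)/2$ and $\delta=(\lambda_+-\lambda_-)/2$. Then $y_1=\tau+\delta\cos2\theta$ and $y_2=\delta\sin2\theta$, and the other coordinates are linear in $\cos\theta$ and $\sin\theta$. By \eqref{eq:bfgs},
\begin{equation}\label{eq:laurent}
y_1^2\,\ell^\top w_\theta=y_1^2\,\ell^\top w-(y_1\ell-y)^\top J(y_1u-u_1y)-y_1u_1 .
\end{equation}
The first coordinate of $y_1\ell-y$ is zero, and the second is $\mathrm iy_1-y_2=\mathrm i(\tau+\delta\zeta^2)$. So this vector contains no power of $\zeta$ below $\zeta^{-1}$. Consequently \eqref{eq:laurent} is a combination of $\zeta^{-4},\dots,\zeta^4$, and only its first term contributes to the coefficient of $\zeta^{-4}$. That coefficient is $\delta^2\ell^\top w/4$, whatever $J$ and $u$ are. Factoring the polynomial gives
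\[
y_1^2\,|\ell^\top w_\theta|=\frac{\delta^2}4\|w\|\prod_{j=1}^8|1-b_j\zeta| .
\]
It remains to note that $y_1=\frac\delta{2q}|1+q\zeta^2|^2$.
\end{proof}

For rank one samples we also need to control large steps. Let $\phi\in[0,\pi/2]$ be the distance from $\theta$ to the nearest zero of the cosine.

\begin{lemma}\label{lem:tails}
Let $M$ have rank one and let $\theta$ be uniform. There is an absolute constant $C\geq1$ such that the following hold for all $\epsilon,K>0$.
\begin{enumerate}
\item[(a)] $\Prob(\|w_\theta\|\le\epsilon\|w\|)\le C\epsilon^{1/8}$.
\item[(b)] If $p:=\Prob(\|w_\theta\|>K)\le1/4$, then
\[
\E\log_+\frac{\|w_\theta\|}{CK}\le8p\qquad\text{and}\qquad|\ell^\top(w_\theta-w)|\le CK\Big(\frac p\phi+\frac{p^2}{\phi^2}\Big).
\]
\end{enumerate}
\end{lemma}

The next results apply to every iteration of the form
\begin{equation}\label{eq:general}
w_{t+1}=w_t-J_tu_t,\qquad u_t\ne0\ \text{ and }\ u_t\text{ is }\F_t\text{-measurable}.
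\end{equation}
Here $J_t$ follows \eqref{eq:bfgs} from any $J_0\succ0$. The $\sigma$-algebra $\F_t$ is generated by $\A_0,\dots,\A_{t-2}$ and by randomness independent of all curvature batches. Since $\A_{t-1}$ first affects $w_{t+1}$, the iterates up to $w_t$ are $\F_t$-measurable. Thus $u_t$ may be any prescribed step size times the SVRG estimator, a plain stochastic gradient, or the exact gradient.

\begin{theorem}\label{thm:rate}
Assume {\bf A4}, $\Gamma<\infty$ and $w_1\ne w^*$. Then every iteration \eqref{eq:general} satisfies
\[
\E[\log\Delta f(w_{t+1})\mid\F_t]\ge\log\Delta f(w_t)-\Gamma\qquad(t\ge1),
\]
and almost surely $\liminf_t\frac1t\log\Delta f(w_t)\ge-\Gamma$.
\end{theorem}

\begin{remark}
Suppose that $J=0$, that $u=w$ is parallel to $s$, and that $\lambda_-\le1\le\lambda_+$. Then $w_\theta$ is a gradient step whose inverse step size has the arcsine law. In this scalar case the identity $\E\log(\|w_\theta\|/\|w\|)=\log q$ is known, and Altschuler and Parrilo \cite{altschuler} combine it with a martingale argument to accelerate gradient descent. Lemma~\ref{lem:rot} shows that no matrix $J$ and no vector $u$ can do better than $2\log q$.
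\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply the construction above to $(s_{t-1},w_t,u_t,J_{t-1})$. By invariance, we may generate $M_{t-1}$ by drawing a fresh copy $M'_{t-1}$ and rotating it in the chosen plane by a fresh uniform angle. This does not change the law of the process. Let $\G_t\supset\F_t$ record everything up to and including $M'_{t-1}$, but not this last angle. The resulting numbers $q_t$ are independent copies of $q$, and $q_t$ is independent of $\F_t$.

For $\zeta$ uniform on the unit circle and any $z\in\mathbb C$, the variable $\log|1-z\zeta|-\log_+|z|$ has mean zero, by Jensen's formula. Its Fourier series shows that its variance is at most $\pi^2/12$. Taking logarithms in \eqref{eq:product} and dropping the terms $\log_+|b_j|\ge0$, we get
\begin{equation}\label{eq:drift}
\log\|w_{t+1}\|\ge\log\|w_t\|+2\log q_t+Z_t,\qquad\E[Z_t\mid\G_t]=0,\quad\E[Z_t^2\mid\G_t]=O(1).
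\end{equation}
In particular $w_{t+1}\ne0$ almost surely. Conditioning on $\F_t$ gives the first claim. The strong laws for independent variables and for martingales give the second.
\end{proof}

\begin{theorem}\label{thm:as}
Assume {\bf A4} with rank one Hessians, $|\A|=1$, and $w_0,w_1\ne w^*$.
\begin{enumerate}
\item[(a)] For every iteration \eqref{eq:general}, almost surely either $\sup_t\Delta f(w_t)=\infty$, or $\Delta f(w_t)$ has a positive limit and $s_t\to0$. In particular $\Prob(w_t\to w^*)=0$.
\item[(b)] For every $\eta>0$, $m\ge1$ and $|\B|\ge1$, {\sc Vite} satisfies $\limsup_Sf(\wtil_S)=\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
(a) Fix an integer $K$ and let $\Omega_K=\{\sup_t\|w_t\|\le K\}$. Put $p_t=\Prob(\|w_{t+1}\|>K\mid\G_t)$. By L\'evy's conditional Borel--Cantelli lemma, $\sum_tp_t<\infty$ almost surely on $\Omega_K$.

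Fix $t_0\ge1$ and condition on $\G_{t_0}$, with $\|w_{t_0}\|\le K$. Let $\tau$ be the first $t\ge t_0$ with $p_{t_0}+\dots+p_t>1/4$, and let $Y_t=\log(\|w_{t\wedge\tau}\|/(CK))$. Lemma~\ref{lem:tails}(b) gives
\[
\E Y_t^+\le8\,\E\sum_{t_0\le k<\tau}p_k\le2 .
\]
By \eqref{eq:drift} with $q_t=1$, the process $Y_t$ is a submartingale. It therefore converges to a finite limit. Almost every point of $\Omega_K$ has $\tau=\infty$ for some $t_0$. Hence $\|w_t\|$ has a positive limit on $\Omega_K$.

Next, $\Prob(p_t/\phi_t>\epsilon\mid\G_t)\le p_t/\epsilon$, so $p_t/\phi_t\to0$ on $\Omega_K$, again by L\'evy's lemma. By Lemma~\ref{lem:tails}(b), the projection of $s_t$ on a plane containing $w_t$ tends to zero. Thus
\[
\|s_t\|^2=\|w_{t+1}\|^2-\|w_t\|^2-2w_t^\top s_t\to0 .
\]

(b) Here $v_t=\nabla^2f_{\B_t}(w_t-\wtil)+\wtil$. Given the past, this vector equals $w_t\ne0$ if $w_t=\wtil$, and otherwise its law has no atoms. So $v_t\ne0$ almost surely, and part (a) applies.

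Since $\|y_t\|^2/y_t^\top s_t\le\tr M_t$, inequality \eqref{eq:trace} and the strong law give $\sum_{k<t}\chi_k=O(t)$ almost surely. On $\Omega_K$ we have $s_t\to0$, and $\|v_t\|=\chi_t\|s_t\|/\eta$, so
\[
\frac1t\sum_{k<t}\|v_k\|\to0 .
\]
On the other hand, $v_k$ has conditional mean $w_k$ given the run before $\B_k$ is drawn. So the variables $w_k^\top v_k/\|w_k\|-\|w_k\|$ are martingale differences. Their conditional variances are bounded until the iterates leave the ball of radius $K$. By the martingale strong law, on $\Omega_K$,
\[
\frac1t\sum_{k<t}\frac{w_k^\top v_k}{\|w_k\|}\to\lim_k\|w_k\|>0 .
\]
The two limits are incompatible. Hence $\Prob(\Omega_K)=0$ for all $K$, and the iterates are almost surely unbounded.

Finally, consider the first time $t\ge1$ at which $\|w_t\|\ge\exp(2k)$. By Lemma~\ref{lem:tails}(a), the norm falls below $\exp(k)$ within the next $m$ steps with probability at most $Cm\exp(-k/(8m))$. This is summable in $k$, and one of these $m$ iterates is a pivot. So the pivots are unbounded too.
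\end{proof}

\section{Consequences for regression}\label{sec:ls}

The experiments of \cite{vite} include least squares and favor $|\A|$ of order $10^{-5}n$, which is at most a handful of points on their datasets. We record what our results imply for such small batches.

{\bf Finite datasets.}
Take $f_i(w)=\frac12(x_i^\top w)^2$ with $x_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$ and $n\ge3$. Then $f(w)=\frac14\|w\|^2$, and {\bf A1} and {\bf A2} hold with $L/\mu=2$. Let $|\A|=1$, and fix the other parameters and the initialization, with $w_0,w_1\ne0$. For all $R,\epsilon>0$ there is an $S$ such that, for all large $n$,
\[
\Prob\Big(\max_{j\le S}f(\wtil_j)>R\Big)\ge1-\epsilon .
\]
Indeed, as $n\to\infty$ the sampled angles converge in law to independent uniform angles, to which Theorem~\ref{thm:as}(b) applies. The first $S$ pivots are continuous functions of the angles at almost every point, so the claim follows from the continuous mapping theorem.

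{\bf Ridge regression.}
With standard Gaussian features, $|\A|=1$ and the regularizer $\frac\lambda2\|w\|^2$, we have $\lambda_-=\lambda$ and $\lambda_+=\lambda+X^2$ up to a common factor. Here $X$ is the norm of a standard Gaussian vector in the plane. Hence
\[
\Gamma=8\,\E\operatorname{arsinh}(\sqrt\lambda/X)\le8\sqrt{\pi\lambda/2}.
\]
However it is tuned, {\sc Vite} needs $\Omega(\lambda^{-1/2})$ steps per constant factor of progress in the long run, although $f$ has condition number one.

{\bf Larger curvature batches.}
For Gaussian least squares with $|\A|=b\ge2$, the Wishart eigenvalue density shows that $U=2\sqrt{\lambda_+\lambda_-}/(\lambda_++\lambda_-)$ has density $(b-1)u^{b-2}$ on $[0,1]$. Since $q^2=(1-U)/(1+U)$,
\[
\Gamma\le2\log2+2\sum_{j=1}^{b-1}\frac1j\le2+2\log(2b).
\]
So no fixed, independently drawn curvature batch gives superlinear convergence, even with exact gradients.

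\section{Conclusion}

The geometric rate of {\sc Vite} cannot be extended to the plain BFGS update by shrinking the step size or lengthening the epochs. Strongly convex components and exact curvature pairs do not rescue the bound in expectation. A single curvature sample makes the method diverge almost surely on Gaussian least squares. A general guarantee of this kind therefore needs some control of $J_t$, such as the regularization in \cite{res}.

The two results have different limits. The example in Theorem~\ref{thm:moment} depends on $\eta$ and $m$, has a very large constant condition number, and diverges through exponentially rare runs. Theorem~\ref{thm:as} holds with probability one, but it concerns a population of rank one components. We do not know whether uniformly strongly convex components can also cause almost sure divergence at arbitrarily small step sizes.

\section{Appendix}

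\subsection{Proof of Lemma~\ref{lem:plane}}
Let $y=J'^{-1}s$ and let $J^+$ be the update. By \eqref{eq:bfgs}, $J^+y=s$ and $(s^\perp)^\top J^+s^\perp=(s^\perp)^\top Js^\perp$. So the symmetric matrix $D=J^+-J'$ satisfies $Dy=0$ and $(s^\perp)^\top Ds^\perp=0$. Since $y^\top s>0$, the vectors $y$ and $s^\perp$ form a basis. Hence $D=0$. \qed

\subsection{Proof of Lemma~\ref{lem:interp}}
By \cite[Theorem 4]{taylor}, a finite family has such an interpolant if and only if, for all ordered pairs, the left side of \eqref{eq:interp} is at least
\[
\frac1{2(1-\mu/L)}\Big(\frac1L\|G'-G\|^2+\mu\|w'-w\|^2-\frac{2\mu}L(G'-G)^\top(w'-w)\Big).
\]
Adding \eqref{eq:interp} for both orders shows that $(G'-G)^\top(w'-w)\ge0$. As $\mu\le L/2$, condition \eqref{eq:interp} implies the displayed one. For a countable family, interpolate the first $j$ triples. These functions have $L$-Lipschitz gradients and share a value and a gradient at one point. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly together with its gradients. The limit is the required function. \qed

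\subsection{Proof of Lemma~\ref{lem:tails}}
(a) For every $z\in\mathbb C$ and $0<x<1$, the set $\{\zeta:|1-z\zeta|\le x\}$ lies in an arc of half-length $\arcsin x$, so it has probability at most $x$. By \eqref{eq:product}, $\|w_\theta\|\ge\frac1{16}\|w\|\prod_j|1-b_j\zeta|$. A union bound gives probability at most $8(16\epsilon)^{1/8}$.

(b) Write $M_\theta=xx^\top$ with $x=(\sqrt{\lambda_+}\cos\theta,\sqrt{\lambda_+}\sin\theta,x_3,\dots,x_d)$. Then
\[
x_1^2J_\theta=(x_1I-e_1x^\top)J(x_1I-xe_1^\top)+e_1e_1^\top .
\]
So $W(\theta)=\cos^2\theta\,w_\theta$ is a trigonometric polynomial of degree at most two.

The Remez inequality \cite{borwein} bounds a polynomial on an interval by a constant times its supremum on a measurable subset. The constant depends only on the degree and on the relative measure of the subset. Substituting the tangent of the half angle, and testing against unit vectors, we obtain an absolute constant $C_0$ such that
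\[
\sup_{\mathcal I}\|W\|\le C_0\sup_{\mathcal E}\|W\|
\]
for every interval $\mathcal I$ of length at most $\pi$ and every $\mathcal E\subset\mathcal I$ of at least half its measure.

Given $\theta$, let $\mathcal I$ be centered at the nearest zero of the cosine, with half-length $h=\max(\phi,2\pi p)\le\pi/2$. The angles at which $\|w_\theta\|>K$ have measure $2\pi p\le h$. On the rest of $\mathcal I$ we have $\|W\|\le Kh^2$. Therefore
\begin{equation}\label{eq:remez}
\|W(\theta)\|\le C_0K\max(\phi,2\pi p)^2 .
\end{equation}
Since $|\cos\theta|\ge2\phi/\pi$, this gives $\|w_\theta\|\le CK\max(1,2\pi p/\phi)^2$. As $\phi$ is uniform on $[0,\pi/2]$,
\[
\E\log_+\frac{\|w_\theta\|}{CK}\le\frac4\pi\int_0^{2\pi p}\log\frac{2\pi p}\phi\,d\phi=8p .
\]

For the second bound, \eqref{eq:remez} shows that the coefficients of $W$, and hence $W''$, are $O(K)$. With Taylor's formula it also shows that $W=O(Kp^2)$ and $W'=O(Kp)$ at $\theta=\pm\pi/2$. The same bounds hold at these two points for
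\[
D(\theta)=\cos^2\theta\;\ell^\top(w_\theta-w).
\]
By \eqref{eq:laurent}, the product $\cos^2\theta\,D(\theta)$ has no $\zeta^{-4}$ term, so $D$ has no $\zeta^{-2}$ term. Thus $\zeta D$ is a cubic polynomial in $\zeta$. It is determined by its values and derivatives at $\zeta=\pm\mathrm i$, so its coefficients are $O(Kp)$. Taylor's formula now gives $|D(\theta)|=O(K(p^2+p\phi))$. Dividing by $\cos^2\theta$ completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{altschuler} J.~M. Altschuler and P.~A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.
\bibitem{borwein} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{sqn} R.~H. Byrd, S.~L. Hansen, J.~Nocedal, and Y.~Singer. A stochastic quasi-Newton method for large-scale optimization. arXiv:1401.7020.
\bibitem{byrd} R.~H. Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26, 1989.
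\bibitem{carlon} A.~Carlon, L.~Espath, and R.~Tempone. Efficient stochastic BFGS methods inspired by Bayesian principles. arXiv:2507.07729.
\bibitem{curtis} F.~E. Curtis. A self-correcting variable-metric algorithm for stochastic optimization. \emph{ICML}, 2016.
\bibitem{dai} Y.-H. Dai. A perfect example for the BFGS method. \emph{Math. Program.}, 138, 2013.
\bibitem{derezinski} M.~Derezi\'nski. Stochastic variance-reduced Newton: accelerating finite-sum minimization with large batches. arXiv:2206.02702.
\bibitem{diao} R.~Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.
\bibitem{gower} R.~M. Gower, D.~Goldfarb, and P.~Richt\'arik. Stochastic block BFGS: squeezing more curvature out of data. \emph{ICML}, 2016.
\bibitem{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
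\bibitem{vite} A.~Lucchi, B.~McWilliams, and T.~Hofmann. A variance reduced stochastic Newton method. arXiv:1503.08316.
\bibitem{mascarenhas} W.~F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. arXiv:1309.7922.
\bibitem{meng} S.~Y. Meng, S.~Vaswani, I.~Laradji, M.~Schmidt, and S.~Lacoste-Julien. Fast and furious convergence: stochastic second order methods under interpolation. arXiv:1910.04920.
\bibitem{res} A.~Mokhtari and A.~Ribeiro. RES: regularized stochastic BFGS algorithm. arXiv:1401.7625.
\bibitem{moritz} P.~Moritz, R.~Nishihara, and M.~I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. \emph{AISTATS}, 2016.
\bibitem{schraudolph} N.~N. Schraudolph, J.~Yu, and S.~G\"unter. A stochastic quasi-Newton method for online convex optimization. \emph{AISTATS}, 2007.
\bibitem{sunehag} P.~Sunehag, J.~Trumpf, S.~V.~N. Vishwanathan, and N.~N. Schraudolph. Variable metric stochastic approximation theory. arXiv:0908.3529.
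\bibitem{taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\bibitem{yu} J.~Yu, W.~Gao, and L.~Luo. Explicit global convergence rates of BFGS without line search. arXiv:2509.22508.
\bibitem{zhao} R.~Zhao, W.~B. Haskell, and V.~Y.~F. Tan. Stochastic L-BFGS: improved convergence rates and practical acceleration strategies. arXiv:1704.00116.
\end{thebibliography}

\end{document}
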